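\documentclass[conference]{IEEEtran}
\usepackage{amsfonts,amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\dd}{\,\mathrm{d}}
\begin{document}

\title{Divergence Inequalities on the Majorization Lattice and Operator Convexity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Information divergence from a fixed atomless probability measure is
submodular on the lattice of Lorenz curves. We ask which other linear
inequalities hold between divergences of meets and joins, and whether the
answer depends on the divergence.

For a convex, non-affine $f$ we prove that $f$-divergence obeys the same
inequalities as information divergence, in any number of distributions, if
and only if $f$ is operator convex. Thus all power divergences of order
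$0<\alpha\le2$ share one set of inequalities. Each order $\alpha>2$ turns out
to have a set of its own. For information divergence and two distributions we
find all the inequalities. They amount to nonnegativity, monotonicity,
submodularity and a new reverse submodularity inequality, and no finite list
of linear inequalities implies them all.
\end{abstract}

\sloppy

\section{Introduction}

Cicalese and Vaccaro showed that Shannon entropy is supermodular and
subadditive on the majorization lattice \cite{CV}. Majorization relative to
an atomless probability measure $Q$, called the Markov ordering, also gives a
lattice \cite{H04}, and van Erven and Harremo\"es stated that every power
divergence $d_\alpha(\cdot,Q)$ is submodular on it \cite{vEH}. Recent work on
the finite lattice treats R\'enyi, Tsallis and Sharma--Mittal entropies
\cite{YS,BV}, general sums of concave functions and lower bounds on the
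supermodularity gap \cite{SJDC}, and the cases of equality \cite{HKD}.

For joint entropies of random variables, submodularity is only the beginning
of an infinite list of inequalities \cite{ZY,Matus}. This suggests asking for
\emph{all} linear inequalities between the divergences of expressions built
from $P_1,\dots,P_n$ by meets and joins, and asking whether they depend on
$\alpha$. We have not found these questions in the literature.

Our main result is that, for convex non-affine $f$, the $f$-divergence has
the same inequalities as information divergence exactly when $f$ is operator
convex. So a property defined by matrices of all sizes can be read off from
a lattice of classical distributions. For two distributions we obtain the
complete list. Write $D(P)=D(P\Vert Q)$ and
\[
\Delta=D(P_1)+D(P_2)-D(P_1\wedge P_2)-D(P_1\vee P_2).
\]
With $m=D(P_1\wedge P_2)$ and all divergences finite, the inequality missing
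from the known ones is
\[
\frac1\Delta\ \ge\ \frac1m+\frac1{D(P_1)-m}+\frac1{D(P_2)-m}.
\]

Section~\ref{sec:lattice} describes the lattice in terms of convex functions.
In Section~\ref{sec:transfer} we show that all non-affine operator convex
functions give the same inequalities. Section~\ref{sec:two} deals with two
distributions, and Section~\ref{sec:power} specializes to entropy, power
divergence and R\'enyi divergence. The necessity of operator convexity is
proved in Section~\ref{sec:converse}.

\section{Markov Ordering and Lattice Inequalities}\label{sec:lattice}

Fix an atomless probability measure $Q$. For a probability measure $P\ll Q$,
the \emph{Lorenz diagram} is the set of points
$(\int g\dd Q,\int g\dd P)$ with $0\le g\le1$. Its upper boundary is a
continuous, concave, nondecreasing curve $F_P$ from $(0,0)$ to $(1,1)$, and
every such curve occurs. The Markov ordering is inclusion of diagrams, and we
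identify distributions with the same diagram. The meet $\wedge$ is
intersection and the join $\vee$ is the convex hull of the union
\cite{H04,vEH}. Majorization on $n$ points is the sublattice of polygonal
curves with corners above multiples of $1/n$.

Throughout, $f$ is convex on $(0,\infty)$, with $f(1)=0$ and $f(0)=f(0+)$, and
\[
D_f(P)=\int f\Big(\frac{\mathrm dP}{\mathrm dQ}\Big)\dd Q
=\int_0^1f(F_P'(t))\dd t .
\]
The choices $x\log x$, $(x-1)^2$ and $(x^\alpha-1)/(\alpha-1)$ give $D$,
$\chi^2$ and $d_\alpha$. We put $d_1=D$. Call $P$ \emph{simple} if
$\mathrm dP/\mathrm dQ$ takes finitely many values, all positive.

\begin{definition}
A \emph{lattice inequality} is a statement
\begin{equation}\label{eq:ineq}
\sum_\tau c_\tau D_f\big(\tau(P_1,\dots,P_n)\big)\ge0,
\end{equation}
where the $c_\tau$ are real and $\tau$ runs over finitely many expressions
formed with $\wedge$ and $\vee$. It is \emph{valid} for $D_f$ if it holds for
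all simple $P_1,\dots,P_n$.
\end{definition}

We mostly work with the Legendre transform
\[
E_P(x)=\max_t\,(F_P(t)-xt)=\int\Big(\frac{\mathrm dP}{\mathrm dQ}-x\Big)_+\dd Q .
\]
Simple distributions correspond to the convex piecewise linear functions that
equal $E_Q(x)=(1-x)_+$ outside a compact subset of $(0,\infty)$. The join
becomes the pointwise maximum, and the meet becomes the greatest convex
minorant of the pointwise minimum. We write $\vee$ and $\wedge$ for these
operations on convex functions. If $\mu_f$ is the second derivative of $f$ as
a measure, Taylor's formula gives the familiar representation (cf.\ \cite{LV})
\begin{equation}\label{eq:rep}
D_f(P)=\int(E_P-E_Q)\dd\mu_f .
\end{equation}

A finite family $G=(G_1,\dots,G_n)$ of convex functions on $\mathbb R$, each
with finitely many linear pieces, is \emph{admissible} if its members agree
with one another outside a compact subset of $(0,\infty)$.

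\begin{lemma}\label{lem:free}
If $\sum c_\tau=0$, then \eqref{eq:ineq} is valid for $D_f$ if and only if
$\int\sum c_\tau\tau(G)\dd\mu_f\ge0$ for every admissible family $G$.
\end{lemma}

\begin{IEEEproof}
Sufficiency follows from \eqref{eq:rep}. Conversely, let the $G_i$ agree
outside $I=(u,v)$, where $0<u<1<v$. Let $\ell$ be their common chord over
$I$ and $\ell_0$ the chord of $E_Q$. Put $E_i=\ell_0+\kappa(G_i-\ell)$ on $I$
and $E_i=E_Q$ elsewhere. The slope of $\ell_0$ lies in $(-1,0)$, so $E_i$ is
convex for small $\kappa>0$. Meets and joins of convex functions that agree
outside $I$ can be computed on $[u,v]$ alone. Hence
$\sum c_\tau\tau(E)=\kappa\sum c_\tau\tau(G)$.
\end{IEEEproof}

Let $(X,Y)$ be admissible and $B=X\wedge Y$. A \emph{pocket} of $(X,Y)$ is a
component $(u,v)$ of the open set $\{B<\min(X,Y)\}$. The function $B$ is
affine on $[u,v]$ and equals $\min(X,Y)$ at $u$ and $v$. Neither $X$ nor $Y$
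can equal $B$ at both ends, since by convexity it would then be at most $B$
in between. So, after exchanging $X$ and $Y$ if necessary,
\begin{equation}\label{eq:pocket}
B(u)=X(u)<Y(u),\quad B(v)=Y(v)<X(v).
\end{equation}
In particular $X(w)=Y(w)$ for some $w\in(u,v)$.

\section{Operator Convex Divergences}\label{sec:transfer}

The function $f$ is \emph{$n$-convex} if $M\mapsto f(M)$ is convex on
positive definite $n\times n$ matrices, in the positive semidefinite order.
It is \emph{operator convex} if this holds for every $n$. In that case
\begin{equation}\label{eq:loewner}
f(x)=f'(1)(x-1)+\int_{[0,1]}f_s(x)\dd\nu(s),
\end{equation}
where $f_s(x)=(x-1)^2/(1-s+sx)$ and $\nu$ is a finite measure \cite{LR},
\cite[Sec.~2.2]{HM}. The functions defining $d_\alpha$ for $0<\alpha\le2$ are
operator convex.

Such integral representations were used to reduce to $\chi^2$ by Choi, Ruskai
and Seneta for contraction coefficients \cite{CRS}, and by Makur and Zheng
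for the less noisy order \cite{MZ}. Their method applies here because mixing
$P$ and $Q$ acts linearly on the Lorenz diagram.

\begin{theorem}\label{thm:transfer}
Let $f$ be operator convex and not affine. A lattice inequality is valid for
$D_f$ if and only if it is valid for $\chi^2$. It then holds for all
$P_1,\dots,P_n\ll Q$ for which its terms are finite.
\end{theorem}

\begin{IEEEproof}
An invertible linear map of the plane respects intersections and convex
hulls. Hence $P\mapsto P^\varepsilon=(1-\varepsilon)Q+\varepsilon P$ commutes
with $\wedge$ and $\vee$. For simple $P$ we have
$\varepsilon^{-2}D_f(P^\varepsilon)\to f''(1)\chi^2(P)/2$ as
$\varepsilon\downarrow0$, and $f''(1)>0$ by \eqref{eq:loewner}. So validity
for $D_f$ implies validity for $\chi^2$.

Now let the inequality be valid for $\chi^2$. It extends to curves of bounded
slope. Indeed, these are uniform limits of simple curves with the same slope
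bound, the lattice operations preserve this bound and uniform convergence,
and the derivatives of convergent concave functions converge almost
everywhere.

For $0<s<1$ the shear $(t,y)\mapsto((1-s)t+sy,y)$ turns the diagram of $P$
relative to $Q$ into its diagram relative to $(1-s)Q+sP$. The new curve has
slope at most $1/s$ and $\chi^2$-divergence $(1-s)^2D_{f_s}(P)$. The shear
commutes with $\wedge$ and $\vee$, so the inequality holds for $D_{f_s}$ and
all $P_i\ll Q$. If $\nu$ has an atom at $s=0$ or $s=1$, the terms are finite
for that $s$, and the inequality for it follows by dominated convergence,
since $f_s\le2f_0$ for $s\le1/2$ and $f_s\le2f_1$ for $s\ge1/2$. Finally,
integrate with respect to $\nu$.
\end{IEEEproof}

\section{Reverse Submodularity}\label{sec:two}

Two distributions generate only $P_1$, $P_2$, $P_1\wedge P_2$ and
$P_1\vee P_2$. For $i=1,2$ put
\begin{gather*}
A_0=D_f(P_1\wedge P_2),\qquad A_i=D_f(P_i)-A_0,\\
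a_i=D_f(P_1\vee P_2)-D_f(P_i),\\
\Delta=A_1-a_2=A_2-a_1 .
\end{gather*}
With $E_i=E_{P_i}$ and $B=E_1\wedge E_2$, Equation~\eqref{eq:rep} gives
$\Delta=\int(\min(E_1,E_2)-B)\dd\mu_f\ge0$, which is
submodularity.\footnote{The companion super-additivity inequality printed in
\cite{vEH} fails for $P_1=P_2\ne Q$, so it is absent from our list.} The
reverse inequality is
\begin{equation}\label{eq:harm}
\frac1\Delta\ge\frac1{A_0}+\frac1{A_1}+\frac1{A_2},
\end{equation}
where $1/0=\infty$. By Cauchy--Schwarz it is equivalent to the family of
lattice inequalities
\begin{equation}\label{eq:lin}
\Delta\le\lambda_0^2A_0+\lambda_1^2A_1+\lambda_2^2A_2,
\end{equation}
where $\lambda$ ranges over probability vectors. Dropping $1/A_0$ from
\eqref{eq:harm} and clearing denominators gives
\begin{equation}\label{eq:geom}
\Delta^2\le a_1a_2 .
\end{equation}

Inequalities that involve only $\Delta$, $a_1$ and $a_2$ can be tested on
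three points. For $0<u<w<v$ define, in terms of divided differences,
\begin{gather*}
\gamma=(w-u)(v-w)f[u,w,v],\\
\xi=(w-u)^2f[u,u,w],\qquad\zeta=(v-w)^2f[w,v,v].
\end{gather*}

\begin{lemma}\label{lem:three}
Let $f\in C^2$ and $s,t\ge0$. Then $\Delta\le sa_1+ta_2$ is valid for $D_f$
if and only if $\gamma\le\min(s\xi+t\zeta,\,t\xi+s\zeta)$ for all $0<u<w<v$.
\end{lemma}

\begin{IEEEproof}
Consider a pocket as in \eqref{eq:pocket}. Let $\ell_X$ be the line that
meets $X$ at $u,w$, and $\ell_Y$ the line that meets $Y$ at $w,v$, so that
$\ell_X-\ell_Y=\kappa(x-w)$ with $\kappa>0$. By convexity,
$X\le\ell_X\le\ell_Y\le Y$ on $[u,w]$, and the reverse chain holds on
$[w,v]$. The pocket therefore contributes at most
$\int_u^v(\min(\ell_X,\ell_Y)-B)f''=\kappa\gamma$ to $\Delta$. It contributes
at least $\kappa\xi$ to $\int(Y-X)_+f''$ and at least $\kappa\zeta$ to
$\int(X-Y)_+f''$. These two integrals are $a_1$ and $a_2$ in some order, so
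summing over pockets proves sufficiency.

For necessity take lines with $\ell_X(u)=\ell_Y(v)=0$ and
$\ell_X-\ell_Y=x-w$. Apply Lemma~\ref{lem:free} to $\ell_X\vee Z$ and
$\ell_Y\vee Z$, in both orders, where $Z=K\operatorname{dist}(x,[u,v])$, and
let $K\to\infty$.
\end{IEEEproof}

We also need a theorem of Hansen and Tomiyama \cite[Thm.~2.3]{HT}, which
builds on Kraus \cite{Kraus}. For $f\in C^4$ with $f''>0$ the following are
equivalent: $f$ is $2$-convex; $(f'')^{-1/3}$ is concave;
$f[x,x,y]^2\le f[x,x,x]f[x,y,y]$ for all $x,y$.

\begin{theorem}\label{thm:two}
Let $f\in C^4$ with $f''>0$. Then \eqref{eq:harm} holds for all simple
$P_1,P_2$ if and only if $f$ is $2$-convex. The same is true of
\eqref{eq:geom}.
\end{theorem}

\begin{IEEEproof}
If \eqref{eq:geom} holds, then $2\Delta\le sa_1+a_2/s$ for all $s>0$.
Lemma~\ref{lem:three} gives $f[u,w,v]^2\le f[u,u,w]f[w,v,v]$. Letting
$w\to u$ and $w\to v$ shows that $f$ is $2$-convex.

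It remains to prove \eqref{eq:lin} when $f''=\rho^{-3}$ with $\rho$ positive
and concave. Let $\omega$ be the planar measure $f''(x)\dd x\dd y$.

\emph{Step 1: four triangles for each pocket.} The epigraph $\Gamma$ of $E_Q$
is a cone with apex $o=(1,0)$. All slopes of $E_i$ lie in $[-1,0]$, so a ray
of $\Gamma$ that enters the epigraph of $E_i$ stays in it. Take a pocket of
$(E_1,E_2)$, say with $X=E_1$ and $Y=E_2$ in \eqref{eq:pocket}; the other
case is symmetric. Put
\[
p=(u,B(u)),\quad q=(v,B(v)),\quad r=(w,E_1(w)).
\]
The slopes of the lines $qr$, $pq$, $pr$ are strictly increasing. They lie in
$(-1,0)$, because slope $0$ for $pr$ or $-1$ for $qr$ would put $r$ on the
graph of $E_Q$. So each of these lines passes above $o$ and crosses every ray
of $\Gamma$ once. Since $u<w<v$, the ray $or$ lies strictly between the rays
$op$ and $oq$. Let the line $pr$ meet the ray $oq$ in $q'$, and let the line
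$qr$ meet the ray $op$ in $p'$. Then $r$ is interior to the segments $pq'$
and $qp'$, and $p',q'$ lie beyond $p,q$ on their rays. Denoting triangles by
their vertices, we have
\begin{gather*}
pqo\subseteq\{E_Q\le y\le B\},\\
qrq'\subseteq\{E_2\le y\le E_1\},\quad prp'\subseteq\{E_1\le y\le E_2\},\\
pqr\supseteq\{u<x<v,\ B\le y\le\min(E_1,E_2)\}.
\end{gather*}
The first inclusion holds because the line $pq$ supports $B$, and the last
because convex functions lie below their chords. For the second, $q,r,q'$ are
in the epigraph of $E_2$, have $x\ge w$, and lie on or below the line $pr$,
which is below $E_1$ for $x\ge w$. The third is symmetric.

The first three regions have $\omega$-measure $A_0$, $a_2$ and $a_1$. All
four triangles lie in the sector between $op$ and $oq$. Different pockets
have sectors with disjoint interiors, since a ray in this sector enters the
epigraph of $B$ on the segment $pq$. Now
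\[
\sum_i\lambda_i^2A_i-\Delta=\lambda_0^2A_0+\lambda_1^2a_2+\lambda_2^2a_1
-(1-\lambda_1^2-\lambda_2^2)\Delta,
\]
and this is at least the sum over pockets of
\begin{equation}\label{eq:local}
\lambda_0^2\omega(pqo)+\lambda_1^2\omega(pqq')+\lambda_2^2\omega(pqp')
-\omega(pqr).
\end{equation}
We show that \eqref{eq:local} is nonnegative.

\emph{Step 2: affine $\rho$.} For ordinary area we have the classical crossed
ladders identity
\begin{equation}\label{eq:ladder}
\frac1{|pqr|}=\frac1{|pqo|}+\frac1{|pqq'|}+\frac1{|pqp'|}.
\end{equation}
To check it, take affine coordinates with $o=(0,0)$, $p=(1,0)$, $q=(0,1)$,
$q'=(0,1+h_1)$, $p'=(1+h_2,0)$ and $r=(r_1,r_2)$. The four areas are
proportional to $h=r_1+r_2-1$, $1$, $h_1$ and $h_2$. The two lines through
$r$ give $r_2=h(1+1/h_1)$ and $r_1=h(1+1/h_2)$, and adding these gives
\eqref{eq:ladder}.

Let $\ell(x)$ be affine and positive on the triangles. If $\ell$ is not
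constant, the projective map $(x,y)\mapsto(1/\ell(x),y/\ell(x))$ preserves
segments and has Jacobian proportional to $\ell^{-3}$. Hence
\eqref{eq:ladder} also holds for the measure $\ell^{-3}\dd x\dd y$. By
Cauchy--Schwarz, \eqref{eq:local} is nonnegative for this measure.

\emph{Step 3: concave $\rho$.} Write \eqref{eq:local} as
$\int\varphi\rho^{-3}\dd x$, where $\varphi(x)$ is the corresponding
combination of the lengths of the vertical sections of the triangles. Outside
$(u,v)$ we have $\varphi\ge0$. The first three lengths are concave on
$[u,v]$, and the fourth is affine on $[u,w]$ and on $[w,v]$. So $\varphi$ is
concave on each of these two intervals, and $\{\varphi<0\}$ is either empty
or an interval $(x_1,x_2)$ containing $w$. In the second case let $\ell$ be
the affine function that agrees with $\rho$ at $x_1$ and $x_2$. Then
$0<\ell\le\rho$ on $(x_1,x_2)$, and $\ell\ge\rho$ on the rest of
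$(0,\infty)$. Therefore $\int\varphi\rho^{-3}\ge\int\varphi\ell^{-3}\ge0$.
\end{IEEEproof}

By Theorem~\ref{thm:transfer}, for operator convex $f$ the inequalities
\eqref{eq:harm} and \eqref{eq:geom} hold for all $P_1,P_2\ll Q$ with finite
terms. There is nothing more to be found for two distributions:

\begin{theorem}\label{thm:cone}
Let $f$ be operator convex and not affine. The closed convex cone generated
by the vectors $(A_0,A_1,A_2,\Delta)$ of simple pairs is
\[
\Big\{A_0,A_1,A_2\ge0,\quad0\le\Delta\le\big(\textstyle\sum_iA_i^{-1}\big)^{-1}\Big\}.
\]
A lattice inequality in two distributions is valid for $D_f$ if and only if
it holds on this cone. The cone is not polyhedral.
\end{theorem}

\begin{IEEEproof}
The valid inequalities form the dual cone, so by Theorem~\ref{thm:transfer}
we may take $D_f=\chi^2$. One inclusion is Theorem~\ref{thm:two}. For the
other, choose $p,p'$ on the left edge of $\Gamma$ and $q,q'$ on the right
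edge, all near $o$, with $p',q'$ beyond $p,q$. Let $E_1$ be the maximum of
$E_Q$ and the line $pq'$, and $E_2$ the maximum of $E_Q$ and the line $p'q$.
Then $A_0,A_1,A_2,\Delta$ are twice the areas of $pqo$, $pqq'$, $pqp'$,
$pqr$, so \eqref{eq:harm} is an equality. The ratios $A_1/A_0$ and $A_2/A_0$
are arbitrary positive numbers. Hence the closed cone contains the whole
upper boundary, which includes the three coordinate rays with $\Delta=0$, and
by convexity it contains everything below that boundary. It is not polyhedral
because $(\sum A_i^{-1})^{-1}$ is not piecewise linear.
\end{IEEEproof}

\section{Entropy, Power Divergence and R\'enyi Divergence}\label{sec:power}

\begin{corollary}
For distributions on a finite set, Shannon entropy satisfies
\begin{multline*}
H(P_1\wedge P_2)+H(P_1\vee P_2)-H(P_1)-H(P_2)\\
\le\prod_{i=1,2}\sqrt{H(P_i)-H(P_1\vee P_2)} .
\end{multline*}
No factor smaller than $1$ on the right works for all finite sets.
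\end{corollary}

\begin{IEEEproof}
On $n$ points $H=\log n-D$, so this is \eqref{eq:geom}. A smaller factor $c$
would give $2\Delta\le c(a_1+a_2)$, by approximation for all simple pairs.
This contradicts Theorem~\ref{thm:cone} with $A_1=A_2=1$ and $A_0\to\infty$.
\end{IEEEproof}

\begin{theorem}\label{thm:power}
For $0<\alpha<\beta<\infty$, the power divergences $d_\alpha$ and $d_\beta$
have the same valid lattice inequalities if and only if $\beta\le2$.
\end{theorem}

\begin{IEEEproof}
By Theorem~\ref{thm:transfer} it suffices to separate $d_\alpha$ from
$d_\beta$ when $2\le\alpha<\beta$. In Lemma~\ref{lem:three} we may take $w=1$
by homogeneity. Put $g=1-u$ and $h=v-1$. A second divided difference is half
the mean of $f''$ at a uniformly random convex combination of the nodes. So
for $d_\alpha$, up to factors bounded in terms of $\alpha$,
\[
\gamma\asymp gh\,v^{\alpha-2},\qquad\xi\asymp g^2,\qquad
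\zeta\asymp h^2v^{\alpha-2}.
\]
Let $R\ge1$. If $h\ge Rg$ then $\gamma\lesssim\zeta/R$, and otherwise
$v\le2R$ and $\gamma\lesssim R^{\alpha-1}\xi$. If $g\ge Rh$ then $v\le2$ and
$\gamma\lesssim\xi/R$, and otherwise
$\gamma\lesssim R\zeta\le R^{\alpha-1}\zeta$. Hence there is a $C$ such that
\[
\Delta\le C(R^{\alpha-1}a_1+a_2/R)
\]
is valid for $d_\alpha$ for every $R\ge1$. For $d_\beta$ take $g=1/2$ and
$h=\varepsilon R\ge1$. Validity would give
$h^{\beta-1}\lesssim C(R^{\alpha-1}+\varepsilon h^{\beta-1})$. This is false
if $\varepsilon$ is small and $R$ is then taken large.
\end{IEEEproof}

For R\'enyi divergence $D_\alpha=\frac1{\alpha-1}\log S$, where
$S=1+(\alpha-1)d_\alpha$, the threshold is different.

\begin{proposition}
Let $0<\alpha<\infty$, and form $\Delta,a_1,a_2$ with $D_\alpha$ in place of
$D_f$, where $D_1=D$. Then $\Delta^2\le a_1a_2$ for all simple $P_1,P_2$ if
and only if $\alpha\le1$.
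\end{proposition}

\begin{IEEEproof}
The case $\alpha=1$ is \eqref{eq:geom}. For $\alpha<1$, divide $S(P_i)$ and
$S(P_1\wedge P_2)$ by $S(P_1\vee P_2)$, and write the results as $1+z_i$ and
$1+z_1+z_2+z$. Then $0\le z\le\sqrt{z_1z_2}$, by submodularity and
\eqref{eq:geom} for $d_\alpha$. Since $z_i/(1+z_i)\le\log(1+z_i)$,
\begin{align*}
(1-\alpha)\Delta&=\log\frac{1+z_1+z_2+z}{(1+z_1)(1+z_2)}\\
&\le\frac{\sqrt{z_1z_2}}{(1+z_1)(1+z_2)}\le(1-\alpha)\sqrt{a_1a_2}.
\end{align*}
Also $\Delta\ge-\min(a_1,a_2)$ by monotonicity.

For $\alpha>1$ fix $P_1$ with $S(P_1)=8$, and let $P_2\to Q$ in total
variation with $S(P_2)=8$, by using a large density on a small set. Then
$S(P_1\wedge P_2)\to1$, because the slopes of the meet stay bounded, and
$S(P_1\vee P_2)\le16$ by submodularity. So
$(\alpha-1)\Delta\ge\log4-o(1)$, while $(\alpha-1)a_i\le\log2$.
\end{IEEEproof}

\section{Necessity of Operator Convexity}\label{sec:converse}

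Two distributions cannot detect operator convexity. If $\rho$ is positive,
concave and smooth but not analytic, then $f''=\rho^{-3}$ defines a
$2$-convex function that is not of the form \eqref{eq:loewner}. By
Theorems~\ref{thm:two} and~\ref{thm:cone}, its divergence satisfies every
inequality in two distributions that is valid for $D$.

We therefore construct inequalities in many distributions. Meets produce
straight lines, and, as in von Staudt's constructions in projective geometry,
concurrency of lines can force points to be equally spaced. A penalty term
pays for all configurations that are far from the intended one.

Let $N\ge4$. From variables $U_0,\dots,U_N,V_0,V_1,V_2$ form
\begin{gather*}
X_k=U_0\vee\dots\vee U_k,\qquad Y_j=V_0\vee\dots\vee V_j,\\
L_{kj}=X_k\wedge Y_j,\qquad B=L_{00},\qquad T=L_{N2}.
\end{gather*}
Let $(i,j,k)$ range over the triples $(i,i+1,i+2)$ with $0\le i\le N-2$ and
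the triple $(0,2,4)$. Define the nonnegative functions
\begin{align*}
e_{ijk}&=|L_{k0}-L_{j1}|+|L_{j1}-L_{i2}|-|L_{k0}-L_{i2}|,\\
e&=(T-X_0)_++(T-Y_0)_++\textstyle\sum e_{ijk},\\
g_k&=(L_{01}-L_{k0})_+\qquad(0\le k<N).
\end{align*}
Because $(G-G')_+=(G\vee G')-G'$, each is a linear combination of lattice
expressions with coefficient sum zero. So the next lemma states a lattice
inequality for $\chi^2$.

\begin{lemma}\label{lem:gadget}
Suppose that $\sum_{k<N}c_k/(1+k\theta)\ge0$ for all $\theta\ge0$. For every
$\varepsilon>0$ there is a $C$ such that, for all admissible families,
\begin{equation}\label{eq:gadget}
\int\Big(\sum_{k<N}c_kg_k+\varepsilon(T-B)+Ce\Big)\dd x\ge0 .
\end{equation}
\end{lemma}

\begin{IEEEproof}
Assume that $\sum|c_k|\le1$, and put $g=\sum c_kg_k$, so that $|g|\le T-B$.
Outside the pockets of $(X_0,Y_0)$ we have $B=\min(X_0,Y_0)$, and hence
$|g|\le e$.

For a pocket $\Pi=(u,v)$, let $\Pi^*$ be the union of $\Pi$ and the
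components of $\{X_0\ne Y_0\}$ that contain $u$ and $v$. By
\eqref{eq:pocket}, a pocket with an end in such a component contains an
endpoint of that component. So each component is used by at most two pockets,
and each point lies in at most three of the sets $\Pi^*$. It therefore
suffices to find $C_0$ such that, for all families and all pockets,
\begin{equation}\label{eq:perpocket}
\int_\Pi\big(g+\varepsilon(T-B)\big)+C_0\int_{\Pi^*}e\ge0 ;
\end{equation}
then $C=3C_0+1$ works.

Suppose that for each $n$ some family and pocket violate \eqref{eq:perpocket}
with $C_0=n$. We suppress $n$ from the notation, and all limits are as
$n\to\infty$. The violation persists under an affine change of $x$,
subtraction of a common affine function, and multiplication by a positive
constant. So we may assume that $\Pi=(0,1)$, $B=0$ on $[0,1]$,
$X_0(0)=Y_0(1)=0$ and $\int_0^1T=1$. Then
\begin{equation}\label{eq:contra}
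\int_0^1g<-\varepsilon,\qquad\int_{\Pi^*}e\le\frac1n .
\end{equation}
All $X_k$, $Y_j$ and $L_{kj}$ are nonnegative on $\mathbb R$. The convex
functions $X_0$ and $L_{01}$ vanish at $0$, and $Y_0$ and $L_{N0}$ vanish at
$1$, so each is monotone on either side of that point.

Since $0\le g_k\le L_{01}$, we have $g\ge-L_{01}$. Since
$0\le g_0-g_k\le L_{N0}$ and $\sum c_k\ge0$, we also have $g\ge-L_{N0}$. Thus
\begin{equation}\label{eq:mass}
\int_0^1L_{01}\ge\varepsilon,\qquad\int_0^1L_{N0}\ge\varepsilon .
\end{equation}

\emph{Step 1: $X_0(x)\to\infty$ for $x\ne0$, and $Y_0(x)\to\infty$ for
$x\ne1$.} Suppose that $X_0(x)\le K$ along a subsequence, for some $x>0$. By
convexity $X_0(y)\le Ky/x$ on $[0,x]$. As $L_{N0}$ is nonincreasing on
$[0,1]$, for $0<\eta<\min(x,1)$ we get
\[
\int_0^\eta e\ge\int_0^\eta(L_{N0}-X_0)\ge\varepsilon\eta-\frac{K\eta^2}{2x}.
\]
For small $\eta$ this contradicts \eqref{eq:contra}. In the same way,
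$Y_0(x)\to\infty$ for $x<1$.

Next suppose that $X_0(x)\le K$ along a subsequence, for some $x<0$.
Eventually $X_0\le K<Y_0(0)\le Y_0$ on $[x,0]$, so $[x,0]\subseteq\Pi^*$. On
this interval $T\ge L_{N0}(0)\ge\varepsilon$, and the same estimate on
$[-\eta,0]$ gives a contradiction. The case of $Y_0(x)$ with $x>1$ is
symmetric.

\emph{Step 2: the $L_{kj}$ tend to lines.} A nonnegative convex function with
integral at most $1$ over $(0,1)$ is at most $1/\min(x,1-x)$ there. By Step~1
and monotonicity, every compact subinterval of $(0,1)$ eventually lies in one
pocket $(u',v')$ of $(X_k,Y_j)$. On that pocket $L_{kj}$ equals an affine
function $\tilde\ell_{kj}$ with bounded coefficients. Passing to a
subsequence, $\tilde\ell_{kj}\to\ell_{kj}$ for all $k,j$.

At the left end of the pocket,
$\tilde\ell_{kj}(u')=\min(X_k,Y_j)(u')$. If $u'\le-\eta<0$, convexity gives
\[
X_0(u')\ge X_0(-\eta)|u'|/\eta,\quad Y_0(u')\ge Y_0(0)(1+|u'|),
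\]
and for large $n$ both exceed $\tilde\ell_{kj}(u')=O(1+|u'|)$. Hence
$u'\to0$, and likewise $v'\to1$. In particular $Y_j(u')\to\infty$, so
eventually, for every $j'$,
\[
\tilde\ell_{kj}(u')=X_k(u')\ge L_{kj'}(u')\ge\tilde\ell_{kj'}(u').
\]
It follows that $\ell_{kj}(0)$ does not depend on $j$. Similarly
$\ell_{kj}(1)$ does not depend on $k$. Thus
\[
\ell_{kj}(x)=t_k(1-x)+s_jx,
\]
with $0=t_0\le\dots\le t_N$ and $0=s_0\le s_1\le s_2$.

We also have $L_{kj}\to\ell_{kj}$ in $L^1(0,1)$. To see this, let $(u',v')$
be the pocket belonging to $T=L_{N2}$. On it $T$ is uniformly bounded. If
$u'>0$, then on $[0,u']$
\[
T\le X_0+e\le X_N(u')+e=T(u')+e,
\]
and similarly on $[v',1]$. So $0\le L_{kj}\le K+e$ on $[0,1]$ for a constant
$K$, and $\int_0^1e\to0$.

\emph{Step 3: equal spacing.} By \eqref{eq:mass}, $s_1\ge2\varepsilon$. Since
$\int_0^1e_{ijk}\to0$, the functions
\begin{align*}
\ell_{k0}-\ell_{j1}&=(t_k-t_j)(1-x)-s_1x,\\
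\ell_{j1}-\ell_{i2}&=(t_j-t_i)(1-x)-(s_2-s_1)x
\end{align*}
never have strictly opposite signs on $(0,1)$. This forces
$t_j-t_i=\sigma(t_k-t_j)$, where $\sigma=(s_2-s_1)/s_1$. With
$\delta_k=t_k-t_{k-1}$, the consecutive triples give
$\delta_k=\sigma\delta_{k+1}$ for $1\le k<N$. Together with the triple
$(0,2,4)$ they give
\[
\sigma^2(\delta_3+\delta_4)=\delta_1+\delta_2=\sigma(\delta_3+\delta_4).
\]
So $\sigma=1$, or $\sigma=0$, or all $\delta_k$ vanish. In each case
$t_k=kt_1$ for $k<N$. With $\theta=t_1/s_1$,
\[
\int_0^1g_k\to\int_0^1\big(s_1x-kt_1(1-x)\big)_+\dd x=\frac{s_1/2}{1+k\theta}.
\]
By the hypothesis on the $c_k$, the limit of $\int_0^1g$ is nonnegative. This
contradicts \eqref{eq:contra}.
\end{IEEEproof}

The main result needs no smoothness assumption.

\begin{theorem}\label{thm:main}
Let $f$ be convex on $(0,\infty)$ and not affine. The following are
equivalent.
\begin{enumerate}
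\item $f$ is operator convex.
\item $D_f$ and $D$ have the same valid lattice inequalities.
\item Every lattice inequality valid for $D$ is valid for $D_f$.
\end{enumerate}
\end{theorem}

\begin{IEEEproof}
Theorem~\ref{thm:transfer} shows that 1) implies 2), which implies 3). Assume
3). By Theorem~\ref{thm:transfer} and Lemma~\ref{lem:free}, every inequality
\eqref{eq:gadget} holds with $\mu_f$ in place of Lebesgue measure.

Fix $0<u<v$ that are not atoms of $\mu_f$, and fix $\eta>0$. For large $K$
put $Z=K^2\operatorname{dist}(x,[u,v])$ and
\[
U_k=Z\vee(k\eta+K|x-u|),\quad V_j=Z\vee(j+K|x-v|).
\]
These functions equal $Z$ outside an $O(1/K)$-neighbourhood of $[u,v]$, so
the family is admissible, and $X_k=U_k$, $Y_j=V_j$. On $[u,v]$ the function
$L_{kj}$ is the line from $(u,k\eta)$ to $(v,j)$, so all $e_{ijk}$ vanish
there. Outside $[u,v]$ we have $Z\le L_{kj}\le Z+\max(N\eta,2)$. Hence $g_k$,
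$T-B$ and $e$ are bounded uniformly in $K$. As $K\to\infty$, all three tend
to $0$ outside $[u,v]$, and $e$ also tends to $0$ on $(u,v)$. Letting
$K\to\infty$ and then $\varepsilon\to0$ in \eqref{eq:gadget}, we find that
$\sum_{k<N}c_k\psi(k\eta)\ge0$ for all $c$ as in Lemma~\ref{lem:gadget},
where
\[
\psi(t)=\frac1{v-u}\int_u^v\big(x-u-t(v-x)\big)_+\dd\mu_f(x).
\]

The vectors $(1/(1+k\eta\theta))_{k<N}$ with $\theta\in[0,\infty]$ form a
compact set with first coordinate $1$, so they generate a closed convex cone.
By the separation theorem, $(\psi(k\eta))_{k<N}$ is an integral of these
vectors against a measure on $[0,\infty]$ of mass $\psi(0)$. Take
$\eta=2^{-n}$ and $N=4^n$, and let $\nu$ be a weak limit point of the
measures. Then
\begin{equation}\label{eq:stieltjes}
\psi(t)=\int_{[0,\infty)}\frac{\mathrm d\nu(\theta)}{1+t\theta}
\end{equation}
for dyadic $t>0$, and by continuity for all $t>0$.

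For $u<z<v$ and $t=(z-u)/(v-z)$, the definition of $\psi$ gives
\begin{align*}
(v-z)\psi(t)&=\int_z^v(x-z)\dd\mu_f(x)\\
&=f(z)-f(v)-f'(v)(z-v).
\end{align*}
By \eqref{eq:stieltjes}, $f(z)$ is therefore an affine function plus
\[
\int_{[0,\infty)}\frac{(v-z)^2}{(v-z)+\theta(z-u)}\dd\nu(\theta).
\]
The denominator $\ell(z)$ is affine and positive on $(u,v)$. For $\theta=1$
the integrand is a convex quadratic. Otherwise it is an affine function plus
a nonnegative multiple of $1/\ell$. Both kinds are operator convex on
$(u,v)$, and hence so is $f$. Let $u\downarrow0$ and $v\uparrow\infty$.
\end{IEEEproof}

\section{Discussion}

Submodularity holds for every convex $f$, so it cannot distinguish one
$f$-divergence from another. The further inequalities can. For $f\in C^4$
with $f''>0$, those in two distributions express $2$-convexity, and for any
convex $f$ the full collection expresses operator convexity. By
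Theorem~\ref{thm:transfer} and \eqref{eq:rep}, every lattice inequality for
information divergence is equivalent to a statement about areas of plane
regions bounded by convex curves.

We have not determined the cone for three or more distributions. The
inequality that Theorem~\ref{thm:main} provides for a given $f$ has a
constant obtained by compactness, and the number of distributions in it
depends on $f$. We do not know whether a fixed number would suffice.

\begin{thebibliography}{99}

\bibitem{CV} F.~Cicalese and U.~Vaccaro, ``Supermodularity and subadditivity
properties of the entropy on the majorization lattice,'' \emph{IEEE Trans.
Inform. Theory}, vol.~48, pp.~933--938, 2002.

\bibitem{H04} P.~Harremo\"es, ``A new look on majorization,'' in \emph{Proc.
ISITA}, 2004.

\bibitem{vEH} T.~van Erven and P.~Harremo\"es, ``R\'enyi divergence and
majorization,'' arXiv:1001.4448, 2010.

\bibitem{YS} A.~K. Yadav and Y.~Y. Shkel, ``Geometry of R\'enyi entropy on
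the majorization lattice,'' arXiv:2605.09655, 2026.

\bibitem{BV} R.~Bruno and U.~Vaccaro, ``The Sharma--Mittal entropy is
subadditive and supermodular on the majorization lattice,'' arXiv:2605.18600,
2026.

\bibitem{SJDC} A.~St\'evins, M.~G. Jabbour, S.~Deside, and N.~J. Cerf,
``Majorization precursors to supermodularity and subadditivity on the
majorization lattice,'' arXiv:2605.30331, 2026.

\bibitem{HKD} T.~Hariharan, P.~Krishnan, and A.~Deshpande, ``On measures of
dissimilarity on the majorization simplex,'' arXiv:2610.16687, 2026.

\bibitem{ZY} Z.~Zhang and R.~W. Yeung, ``On characterization of entropy
function via information inequalities,'' \emph{IEEE Trans. Inform. Theory},
vol.~44, pp.~1440--1452, 1998.

\bibitem{Matus} F.~Mat\'u\v{s}, ``Infinitely many information inequalities,''
in \emph{Proc. IEEE ISIT}, 2007.

\bibitem{LV} F.~Liese and I.~Vajda, ``On divergences and informations in
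statistics and information theory,'' \emph{IEEE Trans. Inform. Theory},
vol.~52, pp.~4394--4412, 2006.

\bibitem{LR} A.~Lesniewski and M.~B. Ruskai, ``Monotone Riemannian metrics
and relative entropy on noncommutative probability spaces,'' \emph{J. Math.
Phys.}, vol.~40, pp.~5702--5724, 1999.

\bibitem{HM} F.~Hiai and M.~Mosonyi, ``Different quantum $f$-divergences and
the reversibility of quantum operations,'' arXiv:1604.03089, 2016.

\bibitem{CRS} M.-D. Choi, M.~B. Ruskai, and E.~Seneta, ``Equivalence of
certain entropy contraction coefficients,'' \emph{Linear Algebra Appl.},
vol.~208/209, pp.~29--36, 1994.

\bibitem{MZ} A.~Makur and L.~Zheng, ``Linear bounds between contraction
coefficients for $f$-divergences,'' arXiv:1510.01844.

\bibitem{HT} F.~Hansen and J.~Tomiyama, ``Differential analysis of matrix
convex functions,'' arXiv:math/0601290, 2006.

\bibitem{Kraus} F.~Kraus, ``\"Uber konvexe Matrixfunktionen,'' \emph{Math.
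Z.}, vol.~41, pp.~18--42, 1936.

\end{thebibliography}

\end{document}
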